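# A Geometric-Mean Law for Federated Fine-Tuning with Heterogeneous Low-Rank Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedSLM fine-tunes a server model from clients that hold low-rank copies of it, and bounds the resulting error by the discarded singular values. We determine how far any protocol can improve on this scheme for one affine layer of width $n$ below a frozen softmax head with $m$ classes. Each example in client group $i$ is seen through one linear sketch of rank $r_i$, which the server chooses adaptively. The criterion is the worst-case excess cross-entropy over unit-size updates of the weight and the bias, with one data distribution shared by all groups. We assume that $n$ is at least polylogarithmic in the sample size, that the pre-trained layer has least singular value at least $\sqrt n$ times a polylogarithm, and that the ranks are a constant fraction of $m$ and not too close to $n$.

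For a random head, the minimax risk is then $N_{\mathrm{eff}}^{-1/2}$ up to logarithmic factors. Here $N_{\mathrm{eff}}$ is the largest weighted geometric mean of the group sizes whose weights give the ratios $r_i/m$ a harmonic mean of at least $1/2$. Uncompressed data count with ratio one. For a head built from small orthogonal blocks, the same law holds with $r_i/n$ in place of $r_i/m$. For both heads, frozen nested factors gain nothing from the compressed clients in the worst case. The lower bound reduces arbitrary linear sketches to random erasures.

## I. Introduction

When a data holder cannot run a foundation model, the server can send it a low-rank copy. FedSLM, proposed by Zhu et al. [1], replaces a weight matrix by $\mathbf U_i\boldsymbol\Sigma\mathbf V_i$. The outer factors are frozen and nested across client groups, and clients train only the core $\boldsymbol\Sigma$. The server averages the reconstructed matrices and refines the result on its own unlabeled data. The analysis in [1] bounds the aggregation error by a weighted mean of the tail energies $(\sum_{k>r_i}\sigma_k^2)^{1/2}$. This term does not decrease as the clients collect more data.

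That analysis leaves three questions open. Can the error floor be removed by choosing the factors differently? If so, which property of the model sets the rate? And can groups of different ranks achieve more together than the best of them achieves alone?

The architecture of [1] makes these questions precise. A client that runs $\mathbf U\boldsymbol\Sigma\mathbf V$ uses its input $x$ only through $\mathbf Vx$. We therefore give the server this entire vector, and let it choose a new $\mathbf V$ for every example. We study one layer below a softmax head, with worst-case data shared by all groups, under the size and scale conditions stated in the abstract.

Our contributions are as follows.

- **A lower bound for all adaptive factors.** For heads with nearly orthogonal rows, we construct inputs on which any rank-$r$ sketch is, up to negligible error, no more informative than an erasure channel. The channel's retention rate is essentially the largest fraction of head rows that lie near one $r$-dimensional subspace (Theorem 1).
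- **A matching protocol and the exact exponent.** We fuse the groups with signed weights obtained from Laguerre polynomials (Theorem 2). For random heads and for block heads, the two bounds agree up to logarithms and give the geometric-mean law (Theorem 3). Two groups together can be polynomially better than either alone.
- **Two separations.** For these heads, frozen nested factors cannot beat the worst-case rate of the uncompressed data (Proposition 1). Also, tail energy does not determine the rate. With $m=8n$, rank $n/2$ and $N$ compressed examples, the same pre-trained layer has rate $N^{-1/30}$ under a random head and $N^{-1/2}$ under a block head.

## II. Background and Related Work

We group earlier work by what the learner observes.

### A. Training Compressed Models

HeteroFL [2] trains nested submodels, and FedRolex [3] changes the submodel between rounds. Analyses of compressed iterates [4] and of subnetwork training [5] show convergence to a neighborhood of the optimum. These results, like those of [1], concern particular algorithms.

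### B. Partial and Sketched Inputs

Least-squares regression can be learned from a few attributes per example [6], whereas some other losses have an error floor [7]. Chen et al. [8] obtain scaling laws for softmax regression with a fixed number of classes, Gaussian data and a single Gaussian sketch. The gradient bias of sampled softmax is studied in [9], [10]. Our protocol borrows the idea of sampling classes, but our lower bound covers every linear sketch. Masking a signal from a sketch with added noise is an established technique [11], [12]. Here we need a reduction that loses no constant factor in the rank, because such a factor would change the exponent.

### C. Erased Inputs

The closest mathematical work concerns lossy population recovery [13]–[15]. Polyanskiy, Suresh and Wu [16] estimate the probability of the all-zero string from $N$ strings whose bits survive with probability $\rho$. They show that the optimal error is $N^{-\frac12\min\{1,\rho/(1-\rho)\}}$ up to logarithms; see also [17].

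That exponent and its threshold at $1/2$ are theirs. Our Lemma 3 is a variant of their extremal construction, and Laguerre polynomials appear in the related work [18]. Our weights generalize the alternating unbiased estimator of [13]. Lee and Kennedy [19] use other orthogonal polynomials to pool binomial samples with unequal numbers of trials.

The new steps are the passage from erasures to adaptive linear sketches, the identification of the retention rate from the head, and the joint rate for several groups.

## III. Proposed Method

Matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. We fix the number $K$ of compressed groups and a constant $\underline\rho\in(0,1)$. Positive constants $c,C,L_0$ depend only on $K$ and $\underline\rho$.

| Symbol | Description |
|---|---|
| $\mathbf H\in\mathbb R^{m\times n}$ | Frozen head with unit rows $h_1,\dots,h_m$ |
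| $\mathbf W_0\in\mathbb R^{n\times n}$ | Pre-trained layer |
| $r_i<n$, $N_i\ge1$ | Rank and sample size of group $i\in[K]$ |
| $N=\sum_{i=1}^K N_i$ | Number of compressed examples |
| $N_0\in[1,N]$ | Number of uncompressed examples (group 0) |
| $L=\lceil\log(mN)\rceil$, $\gamma=1/L$ | Logarithmic factor and its inverse |
| $\psi_s(u)=\sum_{a=0}^s\binom sa(-u)^a/a!$ | Laguerre polynomial |

### A. Problem Formulation

Examples $(x,y)$ are independent draws from an unknown law $P$ with $\|x\|\le1$ and $y\in[m]$. The server knows $\mathbf H$ and $\mathbf W_0$. It must output a point of

$$\Theta=\{(\mathbf W,b):\|\mathbf W-\mathbf W_0\|_F\le1,\ \|b\|\le1\}$$

with small cross-entropy

$$\mathcal L_P(\mathbf W,b)=\mathbb E_P\Big[\log\sum_{j=1}^m e^{h_j^\top(\mathbf Wx+b)}-h_y^\top(\mathbf Wx+b)\Big].$$

A *protocol* repeatedly selects a group that has an unused example. For a group $i\ge1$, it chooses $\mathbf V\in\mathbb R^{r_i\times n}$ and receives $(\mathbf Vx,y)$. For group 0 it receives $(x,y)$. Its choices may be randomized and may depend on all earlier observations. The minimax risk is

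$$\mathcal R=\inf_{\text{protocols}}\ \sup_P\ \Big(\mathbb E\,\mathcal L_P(\widehat{\mathbf W},\hat b)-\min_\Theta\mathcal L_P\Big).$$

Our protocol never reads the labels of group 0. Theorems 1–3 therefore hold whether that group consists of full-model clients or of unlabeled server data.

***Information Model.*** For this network, FedSLM is a protocol that uses one fixed $\mathbf V_i$ per group. Its local epochs, aggregation rounds and weak-to-strong refinement all post-process the observations above. Our lower bounds apply to any such post-processing with output in $\Theta$. We do not model residual connections around the layer.

For ratios $\rho_1,\dots,\rho_K\in[\underline\rho,1]$ and $\rho_0=1$, define

$$N_{\mathrm{eff}}=\max\Big\{\prod_{i=0}^K N_i^{w_i}\ :\ w_i\ge0,\ \sum_{i=0}^K w_i=1,\ \sum_{i=0}^K\frac{w_i}{\rho_i}\le2\Big\}.\tag{1}$$

Clearly $N_0\le N_{\mathrm{eff}}\le N$. After taking logarithms, (1) is a linear program with two constraints, so some optimal $w$ uses at most two groups.

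### B. Low-Rank Model Derivation

Partition the classes into blocks. Let $d_B$ be the dimension spanned by the rows in block $B$, and put $D=\sum_Bd_B$. Singleton blocks give $D=m$. For $i\geq 1$ set $\rho_i=r_i/D$ and $q_i=(1-2\gamma)\rho_i$, and set $q_0=1$.

To query group $i\ge1$ at the current point $(\mathbf W,b)$, the server keeps each block independently with probability $q_i$. Let the columns of $\mathbf O$ be an orthonormal basis for the span of the kept rows. The matrix $\mathbf V$ stacks $\mathbf O^\top\mathbf W$ on top of $\lfloor\gamma r_i\rfloor$ distinct, uniformly random rows of the identity.

The first part of $\mathbf Vx$ determines the logit of every kept class. The second part, padded with zeros and multiplied by $n/\lfloor\gamma r_i\rfloor$, gives a vector $\hat x$ with $\mathbb E[\hat x\mid x]=x$. For group 0, all blocks are kept and $\hat x=x$.

### C. Heterogeneous Aggregation

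Define

$$\Phi(u)=\max_{0\le i\le K}N_i\,e^{(2-1/\rho_i)u}.\tag{2}$$

Call group $i$ *active* if $N_i\ge6L$. For an active group, let $I_i$ be the set of $u\in[0,L]$ at which $i$ is the smallest maximizer in (2). For the other groups, let $I_i=\emptyset$. The fusion weights are

$$\lambda_{i,a}=\frac1{q_i}\int_{I_i}\psi_a(u/q_i)\,e^{-u}\,du,\qquad a=0,1,2,\dots\tag{3}$$

Each group thus estimates one piece of an integral representation of the softmax gradient, and the pieces are added. Let $i^*$ be a largest compressed group.

> **Algorithm 1.** Start at $(\mathbf W_0,0)$. Put $T=\lfloor(N+N_0)/2\rfloor$, $p_i=N_i/(N+N_0)$ and $\eta=\sqrt{N_{\mathrm{eff}}}/(\|\mathbf H\|LT)$. Repeat $T$ times:
>
> 1. Draw group $i$ with probability $p_i$. If it is inactive, make no update. Otherwise query a fresh example as in Section III-B.
> 2. Add independent standard Gumbel noise to the kept logits. Take the top class of each kept block, and sort these classes by decreasing noisy logit as $j'_0,j'_1,\dots$
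> 3. Form $\hat e=p_i^{-1}\big(\sum_a\lambda_{i,a}h_{j'_a}-\mathbb 1\{i=i^*\}\,h_y\big)$.
> 4. Subtract $\eta(\hat e\hat x^\top,\hat e)$ from the iterate and project onto $\Theta$.
>
> Return the average of the $T$ points at which the steps began. If a group runs out of examples, or some $\mathbf V$ has too many rows, abort and return $(\mathbf W_0,0)$.

## IV. Theoretical Analysis

We give a lower bound, an upper bound, two families of heads for which they match, and a bound for frozen factors. The proofs are in the Appendix. The following assumption holds throughout.

**Assumption 1 (Size).** $L\ge L_0$ and $m\ge n\ge L^{80}$.

We have not optimized the powers of $L$. Since they are fixed, the sample size may exceed every polynomial in the width.

### A. Lower Bound for Adaptive Factors

**Definition 1 (Coverage).** For $\kappa\in(0,1]$, let

$$\operatorname{cov}_\kappa(d)=\max_{\dim E\le d}\ \frac1m\,\#\{j:\operatorname{dist}(h_j,E)\le\kappa\},$$

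where $E$ ranges over linear subspaces of $\mathbb R^n$.

**Assumption 2 (Incoherence and scale).** $|h_j^\top h_{j'}|\le L^{-36}$ for all $j\ne j'$, and $\sigma_n(\mathbf W_0)\ge\sqrt n\,L^9/\kappa$.

**Theorem 1 (Lower bound).** *Let Assumption 2 hold. Suppose that $\rho_i\in[\underline\rho,1]$ satisfy $\operatorname{cov}_\kappa(r_i+L^{35})\le\rho_i+3/L$ for every $i\in[K]$. Then*

$$\mathcal R\ \ge\ \frac{c}{L\sqrt{N_{\mathrm{eff}}}}.$$

In the hard instance, a short random list of classes has nearly equal logits, and a few small spikes decide which class leads. A sketch can read a spike only if it nearly contains the corresponding row of the head. Otherwise the unobserved part of the input masks the spike, even when that part is a small fraction of all directions.

**Remark 1 (Repeated queries).** The same bound holds in a second model. The server may request any number of population means of $[-1,1]$-valued functions of one observation from group $i$, and each is answered with adversarial error at most $N_i^{-1/2}$. Up to a factor of two, every entry of the full gradient at a matrix of rank below $r_i$ is such a mean. In this model, training the outer factors as well does not avoid the bound.

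### B. Convergence of the Protocol

**Theorem 2 (Upper bound).** *Let $\mathbf H$ and $\mathbf W_0$ be arbitrary. Suppose that a partition of the classes satisfies $D\ge n$, $\max_Bd_B\le D/L^5$, and $\rho_i=r_i/D\ge\underline\rho$ for every $i\in[K]$. Then Algorithm 1 achieves*

$$\mathcal R\ \le\ \frac{C\,\|\mathbf H\|\,L}{\sqrt{N_{\mathrm{eff}}}}.$$

The spectrum of $\mathbf W_0$ does not appear, so there is no tail-energy floor. The price is a new factor for every example.

### C. The Minimax Rate

A *random head* has independent rows, uniform on the unit sphere. A *block head* is defined when $n$ divides $m$. Split $\mathbb R^n$ into $2L^5$ orthogonal subspaces whose dimensions differ by at most one. In each subspace, take the vectors of $m/n$ independent uniformly random orthonormal bases as rows.

**Theorem 3 (Geometric-mean law).** *Suppose that $\underline\rho\,m\le r_i\le(1-3/L)\,n$ for every $i\in[K]$. Put*

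$$\rho_i=r_i/m\ \text{ for a random head},\qquad \rho_i=r_i/n\ \text{ for a block head}.$$

*With probability at least $1-e^{-L}$ over the head, every $\mathbf W_0$ with $\sigma_n(\mathbf W_0)\ge\sqrt n\,L^{11}$ satisfies*

$$\frac{c}{L\sqrt{N_{\mathrm{eff}}}}\ \le\ \mathcal R\ \le\ \frac{CL}{\sqrt{N_{\mathrm{eff}}}}.$$

Above this scale, the exponent depends on the head and is the same for every spectrum of the compressed layer.

### D. Frozen Nested Factors

**Proposition 1.** *Let $r=\max_ir_i$, let Assumption 2 hold, and suppose that $\operatorname{cov}_\kappa(r+1)<1$. Fix a subspace $E_0$ of dimension $r$, independently of $P$. Every protocol whose sketches all have row space inside $E_0$ has worst-case risk at least $c/\sqrt{N_0}$. These hypotheses hold in the setting of Theorem 3, on the same event.*

Nested factors fixed before training satisfy this restriction. When group 0 is labeled, stochastic gradient descent on it alone already achieves $C/\sqrt{N_0}$.

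## V. Worked Examples

We report no experiments. The rates below follow from Theorem 3 under its hypotheses, and omit logarithmic factors.

**One compressed group.** If $\rho\ge1/2$, then $N_{\mathrm{eff}}=N$. Otherwise $N_{\mathrm{eff}}=N_0^{1-w}N^w$ with $w=\rho/(1-\rho)$. The table takes $m=8n$, roughly the vocabulary-to-width ratio of LLaMA-2-7B.

| Head | Rank | Lower bound for frozen factors | Minimax rate |
|---|---|---|---|
| Random | $0.5n$ | $N_0^{-1/2}$ | $N_0^{-7/15}N^{-1/30}$ |
| Random | $0.8n$ | $N_0^{-1/2}$ | $N_0^{-4/9}N^{-1/18}$ |
| Block | $0.4n$ | $N_0^{-1/2}$ | $N_0^{-1/6}N^{-1/3}$ |
| Block | $0.5n$ | $N_0^{-1/2}$ | $N^{-1/2}$ |

For the random head, even rank $0.99n$ leaves the exponent of $N$ below $1/14$. The factor in $N_0$ measures the most that a weak-to-strong stage can gain from unlabeled server data.

**Two compressed groups.** Take $\rho_1=0.4$, $\rho_2=0.6$, $N_0=1$ and $N_2=N_1^{2/3}$. Either group alone gives the rate $N_1^{-1/3}$. Together they have $N_{\mathrm{eff}}=N_1^{2/5}N_2^{3/5}$, and the rate improves to $N_1^{-2/5}$.

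## VI. Conclusion and Future Work

For one layer below a random or block softmax head, and under the hypotheses of Theorem 3, we determined the best exponent available from heterogeneous low-rank clients. Refreshing the factors and fusing with signed weights raises the effective sample size from $N_0$ to the geometric mean (1). No choice of linear factors does better.

Several questions remain. Our hard distributions have labels independent of the inputs, and the difficulty already lies in tuning the bias. Well-specified data, layers of small norm, or outputs outside $\Theta$ may admit faster rates. The powers of $L$ make the results asymptotic, so they give no numerical guarantee at current model widths. We also do not know how few refreshes of the factors suffice.

## Appendix: Proofs and Supporting Lemmas

Put $\varepsilon=e^{-L^2/40}$, and recall that $m,N\le e^L$. Numerical inequalities that hold for all large $L$ are used without comment. Standard basis vectors are written $e_a$.

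### A. Mathematical Preliminaries

**Laguerre polynomials** [20]. The $\psi_s$ are orthonormal for the weight $e^{-u}$ on $[0,\infty)$, and $\psi_0=1$. They satisfy $|\psi_s(u)|\le e^{u/2}$ for $u\ge0$. Moreover,

$$\sum_{s\ge0}\psi_s(u)X^s=\frac1{1-X}\exp\Big(-\frac{uX}{1-X}\Big)\quad(|X|<1),\tag{4}$$

$$\sum_{a=0}^s\binom saq^a(1-q)^{s-a}\psi_a(u/q)=\psi_s(u).\tag{5}$$

**Bounded differences** [21]. Let $F$ be a function of $t$ independent variables, and suppose that changing one variable changes $F$ by at most $\Delta$. Then $\Pr[F>\mathbb EF+\gamma]\le\exp(-2\gamma^2/(t\Delta^2))$.

**Intermediate singular values** [22, Theorem 1.2]. There are absolute constants $c_0,C_0>0$ such that a $p\times p$ standard Gaussian matrix $\mathbf A$ satisfies

$$\Pr\big[\sigma_{p-l}(\mathbf A)<c_0l/\sqrt p\,\big]\le C_0e^{-c_0l^2}\qquad(1\le l\le p/2).\tag{6}$$

**Hellinger distance.** Write $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, where the integral is called the affinity. Then $\mathsf h$ is a metric, it does not increase under Markov kernels, and $\mathsf h^2\le\mathrm{TV}\le\sqrt2\,\mathsf h$.

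**Lemma 1 (Dual form).** *$N_{\mathrm{eff}}=\min_{u\ge0}\Phi(u)$, and every minimizer $u_*$ satisfies $e^{u_*}\le N_{\mathrm{eff}}$.*

*Proof.* Take logarithms in (1) and apply linear programming duality, with multiplier $u$ for the constraint $\sum_iw_i/\rho_i\le2$. The second claim follows from $\Phi(u)\ge N_0e^u$. ∎

### B. Proofs for the Lower Bound

#### 1) Supporting lemmas

Say that class $j$ *leads* at $x$ if $h_j^\top\mathbf W_0x\ge h_{j'}^\top\mathbf W_0x+L^2$ for all $j'\ne j$.

**Lemma 2 (Two-point bound).** *Let $p_\pm$ be laws on $[m]$. Suppose that under $P_\pm$ the label is independent of $x$ and has law $(p_++p_-)/2$. Suppose also that a random class with law $p_\pm$, coupled with $x$, leads with probability at least $1-\varepsilon$. Finally, suppose that the two laws of each allowed observation from group $i$ have $\mathsf h^2\le\eta_i$, where $\sum_{i=0}^KN_i\eta_i\le1/8$. Then every protocol has risk at least $\|v\|/2-8\varepsilon$ under $P_+$ or under $P_-$, where $v=\mathbf H^\top(p_+-p_-)/2$.*

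*Proof.* We may assume $v\neq0$. Moving from $(\mathbf W_0,0)$ to any point of $\Theta$ changes each logit by at most 2. If $j$ leads, the softmax vector is therefore within $2me^{4-L^2}\le2\varepsilon$ of $e_j$ in $\ell_1$. The rows of $\mathbf H$ are unit vectors, so

$$\|\nabla_b\mathcal L_{P_\pm}\mp v\|\le4\varepsilon\quad\text{on }\Theta.$$

Compare the output $(\widehat{\mathbf W},\hat b)$ with $(\widehat{\mathbf W},\mp v/\|v\|)\in\Theta$. This shows that the excess loss under $P_\pm$ is at least $\|v\|\pm v^\top\hat b-8\varepsilon$.

Fix the protocol's internal randomness. Given any history, the next observation, from group $i$ say, has affinity at least $1-\eta_i$. By induction on the number of unused examples, the two laws of the transcript have affinity at least $\prod_i(1-\eta_i)^{N_i}\ge7/8$. Their total variation distance is thus at most $1/2$, so $\mathbb E_+v^\top\hat b-\mathbb E_-v^\top\hat b\ge-\|v\|$. Hence the two risks sum to at least $\|v\|-16\varepsilon$. ∎

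For a law $\pi$ on the nonnegative integers, let $\pi^{[q]}$ be the law of $\mathrm{Bin}(s,q)$ when $s\sim\pi$. We call this operation *thinning*.

**Lemma 3 (Two priors).** *Let $1\le u\le L$ and $0\le\vartheta\le1/2$. There are laws $\pi_\pm$ with $\pi_\pm(s)\le2\gamma(1-\gamma)^s$ such that*

$$\tfrac12\sum_s\big(\pi_+(s)-\pi_-(s)\big)\gamma^s\ \ge\ \tfrac14\,\vartheta\gamma e^{-u/2},\tag{7}$$

*and, for every $q\in(0,1]$ and $\bar q=\gamma+(1-\gamma)q$,*

$$\mathsf h^2\big(\pi_+^{[q]},\pi_-^{[q]}\big)\le4\vartheta^2e^{(1-1/\bar q)u}.\tag{8}$$

*Proof.* Put $\alpha=1-\gamma$, $\pi(s)=\gamma\alpha^s$, $\phi(s)=e^{-u/2}\psi_s(u)$ and $\bar\phi=\mathbb E_\pi\phi$. Since $|\phi|\le1$, the measures $\pi_\pm=\pi\cdot(1\pm\vartheta(\phi-\bar\phi))$ are probability laws bounded by $2\pi$. By (4),

$$f_{\gamma,u}(X):=\sum_s\pi(s)\phi(s)X^s=\frac{\gamma e^{u/2}}{1-\alpha X}\exp\Big(-\frac u{1-\alpha X}\Big).$$

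In particular $\bar\phi=e^{u/2-uL}$, and the left side of (7) equals

$$\frac{\vartheta\gamma e^{-u/2}}{1-\alpha\gamma}\Big(e^{-u\alpha\gamma/(1-\alpha\gamma)}-e^{-u(L-1)}\Big).$$

As $\alpha\le1-\alpha\gamma$ and $1\le u\le L$, the bracket is at least $e^{-1}-e^{1-L}\ge1/4$. This proves (7).

Thinning replaces $X$ by $1-q+qX$ in a generating function. With $\gamma'=\gamma/\bar q$, we have

$$1-\alpha(1-q+qX)=\bar q\,\big(1-(1-\gamma')X\big).$$

So $\pi$ thins to the geometric law $\pi'$ with parameter $\gamma'$, and

$$f_{\gamma,u}(1-q+qX)=e^{(1-1/\bar q)u/2}f_{\gamma',u/\bar q}(X).$$

Thus the signed measure $\pi\phi$ thins to $\pi'\phi'$, where $|\phi'|\le e^{(1-1/\bar q)u/2}$ and $\mathbb E_{\pi'}\phi'=\bar\phi$. The affinity of the two thinned laws is $\mathbb E_{\pi'}\sqrt{1-\vartheta^2(\phi'-\bar\phi)^2}$, and (8) follows. ∎

#### 2) The hard inputs

Set

$$k=L^3,\qquad t=L^{35},\qquad\tau=\kappa L^{-7},\qquad\beta=2L/\tau,\qquad\Lambda=2L^{12}.$$

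Split the positions $1,\dots,t$ into $k$ pools $\mathcal T_1,\dots,\mathcal T_k$ of equal size. Given an integer $0\le s\le k$, draw the following objects independently.

- A uniformly random list $S=(j_1,\dots,j_t)$ of distinct classes in $[m-1]$. Put $j_0=m$, and let $\mathbf H_S$ have rows $h_{j_0},\dots,h_{j_t}$.
- A uniformly random set $J\subseteq[k]$ of size $s$.
- For each $l\in[k]$, a uniform position $a_l\in\mathcal T_l$ and an amplitude $A_l$. The amplitude equals $2lL$ with probability $1-\gamma$, and $-2lL(L-1)$ with probability $\gamma$.
- Standard Gaussian vectors $g\in\mathbb R^n$ and $\zeta\in\mathbb R^{\{0,\dots,t\}}$.

The amplitudes satisfy

$$\mathbb EA_l=0,\qquad\tfrac k2\,\mathbb EA_l^2=2kl^2L^2(L-1)\le\Lambda.\tag{9}$$

By Assumption 2, the off-diagonal absolute row sums of $\boldsymbol\Gamma=\mathbf H_S\mathbf H_S^\top$ are at most $1/L$. Hence $\|\boldsymbol\Gamma^{-1}\|_{\infty\to\infty}\le2$, and $\mathbf H_S^\dagger=\mathbf H_S^\top\boldsymbol\Gamma^{-1}$ has spectral norm at most 2. With $\boldsymbol\Pi=\mathbf I-\mathbf H_S^\dagger\mathbf H_S$, define

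$$\omega=\zeta+Le_0+\sum_{l\in J}A_le_{a_l},\qquad z=\boldsymbol\Pi g+\mathbf H_S^\dagger(L\mathbf 1+\tau\omega).\tag{10}$$

The input is $x=\beta\mathbf W_0^{-1}z$. If this vector has norm above one, or if $s>k$, put $x=0$ instead.

**Lemma 4 (The leading class).** *Let $s\sim\pi_\pm$. There is a random class $\hat\jmath$ which, given $s$, equals $m$ with probability $\gamma^s$ and is otherwise uniform on $[m-1]$. With probability at least $1-\varepsilon$, we have $s\le k$ and $x=\beta\mathbf W_0^{-1}z$, and $\hat\jmath$ leads at $x$.*

*Proof.* Let $\hat\jmath=j_{a_l}$ for the largest $l\in J$ with $A_l>0$, and let $\hat\jmath=m$ if there is no such $l$. This has the stated law, because $S$ is independent of the other choices. For $s>k$, draw $\hat\jmath$ from the stated law directly.

Consider the event on which $s\le k$, $\|g\|\le2\sqrt n$, $\|\zeta\|_\infty\le L/4$ and $\|\mathbf H\boldsymbol\Pi g\|_\infty\le L/4$. It fails with probability at most

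$$2e^{-L^2}+e^{-n/2}+4me^{-L^2/32}\le\varepsilon.$$

On this event $\|\tau\omega\|_\infty\le1$, since $|A_l|\le2L^5$. Therefore $\|z\|\le2\sqrt n+2\sqrt{t+1}\,(L+1)\le3\sqrt n$, and $\|\beta\mathbf W_0^{-1}z\|\le6/L\le1$.

A listed class has $h_{j_a}^\top z=L+\tau\omega_a$. The vector $\omega-\zeta$ equals $L$ at position 0, takes distinct positive multiples of $2L$ at the positive spikes, and is nonpositive elsewhere. So $h_{\hat\jmath}^\top z$ is at least $L$, and exceeds the value of every other listed class by at least $\tau L/2$. An unlisted class has

$$h_j^\top z\le L/4+(t+1)L^{-36}\cdot2(L+1)\le L/2.$$

Since $\beta\tau L/2=L^2$, the class $\hat\jmath$ leads. ∎

#### 3) From sketches to erasures

**Lemma 5 (Simulation).** *Let $\mathbf V$ have rank at most $r$, where $\operatorname{cov}_\kappa(r+t)\le\rho+3\gamma$. Put $q=\min\{1,\rho+5\gamma\}$. There is a Markov kernel $\mathsf K$, not depending on $s$, such that for every $s\le k$ the law of $\mathbf Vz$ is within total variation $\varepsilon$ of $\mathsf K$ applied to $\mathrm{Bin}(s,q)$.*

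*Proof.* Let $E$ be the row space of $\mathbf V$, and let $\mathbf P$ be the orthogonal projector onto $E^\perp$. For any list $S$, possibly with repetitions, define

$$\mathbf G=\mathbf H_S\mathbf P\mathbf H_S^\top,\qquad\mathbf R=\tau^2(\mathbf G+\tau^2\mathbf I)^{-1},\qquad F_l=\frac kt\sum_{a\in\mathcal T_l}\min\{1,\Lambda R_{aa}\}.$$

We will use the variational formula

$$R_{aa}=\max_{w\ne0}\frac{\tau^2w_a^2}{w^\top\mathbf Gw+\tau^2\|w\|^2}.\tag{11}$$

*Step 1: the mean of $F_l$.* First let $j_1,\dots,j_t$ be independent and uniform on $[m-1]$. Let $d_a$ be the distance from $h_{j_a}$ to the span of $E$ and the other $t$ rows of $\mathbf H_S$. Then $w^\top\mathbf Gw\ge w_a^2d_a^2$, so $d_a>\kappa$ implies $R_{aa}\le\tau^2/\kappa^2$. That span has dimension at most $r+t$ and is independent of $j_a$. Therefore

$$\mathbb EF_l\le\frac m{m-1}\operatorname{cov}_\kappa(r+t)+\frac{\Lambda\tau^2}{\kappa^2}\le\rho+4\gamma.$$

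*Step 2: concentration.* Delete a position $a'$ from the list. By the Schur complement formula, each remaining diagonal entry of $\mathbf R$ becomes $R_{aa}-R_{aa'}^2/R_{a'a'}$. Since $0\prec\mathbf R\preceq\mathbf I$, the total decrease is at most $(\mathbf R^2)_{a'a'}/R_{a'a'}\le1$.

Deletion therefore lowers the sum that defines $F_l$ by an amount in $[0,1+\Lambda]$, and the lowered sum does not depend on $j_{a'}$. So changing $j_{a'}$ changes $F_l$ by at most $(1+\Lambda)k/t\le3L^{-20}$. The bounded differences inequality gives

$$\Pr[F_l>\rho+5\gamma]\le e^{-2L^3/9}.$$

An independent list has distinct entries with probability at least $1/2$. Call $S$ *good* if $F_l\le q$ for all $l$. Conditioning on distinctness shows that the list in (10) is good except with probability $2ke^{-2L^3/9}\le\varepsilon$.

*Step 3: the sketch as a Gaussian shift.* Fix a good list. By (10),

$$\mathbf Vz=z_S+\mathbf B\Big(g,\ \zeta+\sum_{l\in J}A_le_{a_l}\Big),\qquad\mathbf B=[\,\mathbf V\boldsymbol\Pi,\ \tau\mathbf V\mathbf H_S^\dagger\,],$$

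where $z_S$ is determined by $S$. Let $\mathbf Q$ be the orthogonal projector onto the row space $\mathcal F$ of $\mathbf B$, and put $\xi_a=\mathbf Q(0,e_a)$. Since $\mathbf B=\mathbf B\mathbf Q$, we have $\mathbf Vz=z_S+\mathbf BY$ with

$$Y=\mathbf Q(g,\zeta)+\sum_{l\in J}A_l\xi_{a_l}.$$

We claim that $\|\xi_a\|^2\le R_{aa}$. Every element of $\mathcal F$ has the form $(\boldsymbol\Pi f,\tau w)$, with $f\in E$ and $w=(\mathbf H_S^\dagger)^\top f$. Moreover,

$$\|\boldsymbol\Pi f\|^2=\|f-\mathbf H_S^\top w\|^2\ge\|\mathbf P\mathbf H_S^\top w\|^2=w^\top\mathbf Gw.$$

Now $\|\xi_a\|^2$ is the supremum of $\tau^2w_a^2/(\|\boldsymbol\Pi f\|^2+\tau^2\|w\|^2)$ over the nonzero elements of $\mathcal F$. The claim follows from (11).

*Step 4: erasing spikes.* Let $\nu$ be the centered Gaussian law on $\mathcal F$ with covariance $\mathbf I/k$, so that $\mathbf Q(g,\zeta)$ has law $\nu^{*k}$. Let $\nu_l$ be the convolution of $\nu$ with the law of $A_l\xi_{a_l}$. Given $J$, the vector $Y$ is a sum of $k$ independent terms. The $l$-th term has law $\nu_l$ if $l\in J$, and law $\nu$ otherwise.

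Apply Jensen's inequality to the expectation over $A_l$, and use (9) and Step 3. For every $f\in\mathcal F$,

$$\frac{d\nu_l}{d\nu}(f)=\mathbb E\exp\Big(kA_l\,\xi_{a_l}^\top f-\frac k2A_l^2\|\xi_{a_l}\|^2\Big)\ge\frac kt\sum_{a\in\mathcal T_l}e^{-\Lambda R_{aa}}\ge1-F_l\ge1-q.$$

Hence $\nu_l=(1-q)\nu+q\nu_l'$ for some probability law $\nu'_l$.

We can therefore generate $Y$ as follows. Keep each element of $J$ independently with probability $q$, obtaining a set $J'$. Draw the $l$-th term from $\nu_l'$ if $l\in J'$, and from $\nu$ otherwise. The size of $J'$ has law $\mathrm{Bin}(s,q)$. Given its size, $J'$ is a uniform subset of $[k]$, whatever the value of $s$.

The kernel $\mathsf K$ receives this size. It draws $S$, a uniform $J'$ of that size, and then $Y$, and it returns $z_S+\mathbf BY$. It returns 0 if $S$ is not good or the size exceeds $k$. For $s\le k$, the simulation is exact whenever $S$ is good. ∎

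#### 4) Proof of Theorem 1 and Remark 1

Take $u=u_*+1$, with $u_*$ from Lemma 1. Then $1\le u\le L$, and $e^u\le\Phi(u)\le eN_{\mathrm{eff}}$ because $2-1/\rho_i\le1$. Put $\vartheta=c_1e^{u/2}/\sqrt{N_{\mathrm{eff}}}$, which is at most $1/2$ for a small constant $c_1$.

Under $P_\pm$, draw $s\sim\pi_\pm$ as in Lemma 3 and generate $x$ from (10). Let $p_\pm$ be the law of $\hat\jmath$ in Lemma 4. Draw the label independently from $(p_++p_-)/2$.

Consider a sketch $\mathbf V$ for a group $i\ge1$, and apply Lemma 5 to $\beta\mathbf V\mathbf W_0^{-1}$ with $\rho=\rho_i$. Together with Lemma 4, it shows that the law of $\mathbf Vx$ is within total variation $2\varepsilon$ of $\mathsf K$ applied to $\pi_\pm^{[q]}$. Here $\bar q\le\rho_i+6\gamma$, so $u/\bar q\ge u/\rho_i-6/\underline\rho^2$. By (8) and the triangle inequality for $\mathsf h$, we may take

$$\eta_i=C\vartheta^2e^{(1-1/\rho_i)u}+12\varepsilon.$$

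The same bound holds for group 0, by (8) with $q=1$. For small enough $c_1$,

$$\sum_{i=0}^KN_i\eta_i\le C(K+1)\,c_1^2\,\frac{\Phi(u)}{N_{\mathrm{eff}}}+24N\varepsilon\le\frac18.$$

Let $\bar h$ be the mean of $h_1,\dots,h_{m-1}$. The vector in Lemma 2 is

$$v=\tfrac12\big(p_+(m)-p_-(m)\big)(h_m-\bar h).$$

Incoherence gives $\|h_m-\bar h\|\ge1/2$, so (7) gives $\|v\|\ge c_1/(8L\sqrt{N_{\mathrm{eff}}})$. This exceeds $32\varepsilon$, and Lemma 2 proves the theorem.

For Remark 1, the inequality $N_i\eta_i\le1/8$ bounds the total variation distance of one observation by $\frac12N_i^{-1/2}$. The mean under $P_+$ is thus a valid answer under both laws. The two transcripts then have the same law, and the proof of Lemma 2 applies. Finally, an entry of the gradient at $\mathbf W$ is the mean of a function bounded by 2 that depends only on $\mathbf Wx$, $y$ and one coordinate of $x$. ∎

### C. Proof of Theorem 2

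The loss is convex. Its gradient on one example is $(\bar ex^\top,\bar e)$, where

$$\bar e=\mathbf H^\top\operatorname{softmax}\big(\mathbf H(\mathbf Wx+b)\big)-h_y.$$

This gradient has norm at most $2\sqrt2$, and $\Theta$ has diameter $2\sqrt2$, so every excess loss is at most 8. The theorem is therefore trivial if $N<6KL$. Assume otherwise, so that $i^*$ is active.

We first analyze an idealized run, with unlimited examples and no limit on the number of rows of $\mathbf V$.

*Bias.* Fix the iterate and the example, and give every class Gumbel noise. Let $j_0,j_1,\dots$ be the top classes of all the blocks, sorted by decreasing noisy logit. By the classical Gumbel-max identity, the law of $j_0$ is the softmax vector. Hence $\mathbb Eh_{j_0}-h_y=\bar e$.

In group $i$, the class $j_s$ appears as $j'_a$ exactly when its own block is kept and exactly $a$ of the $s$ blocks ahead of it are kept. By (3) and (5), its expected coefficient in $\sum_a\lambda_{i,a}h_{j'_a}$ is

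$$q_i\sum_{a=0}^s\binom saq_i^a(1-q_i)^{s-a}\lambda_{i,a}=\int_{I_i}\psi_s(u)e^{-u}\,du.$$

The integral of $\psi_s(u)e^{-u}$ over $[0,\infty)$ is $\mathbb 1\{s=0\}$. Put $I_*=[0,\infty)\setminus\bigcup_iI_i$ and $\mu_s=\int_{I_*}\psi_s(u)e^{-u}du$. All groups share the law $P$, so averaging over the group and the kept blocks gives

$$\mathbb E\hat e=h_{j_0}-h_y-\sum_s\mu_sh_{j_s}.$$

Every $u\in I_*$ satisfies $N_{\mathrm{eff}}\le6Le^u$, because either $u>L$ or an inactive group attains $\Phi(u)$. Bessel's inequality gives

$$\sum_s\mu_s^2\le\int_{I_*}e^{-u}du\le\frac{6L}{N_{\mathrm{eff}}}.$$

The classes $j_s$ are distinct, so $\|\sum_s\mu_sh_{j_s}\|\le\|\mathbf H\|\sqrt{6L/N_{\mathrm{eff}}}$. Given the group and the example, $\hat x$ is unbiased and independent of $\hat e$. The gradient estimate thus has bias of norm at most $B_0=C\|\mathbf H\|\sqrt{L/N_{\mathrm{eff}}}$.

*Second moment.* Substituting $u=q_iu'$ in (3) shows that $(\lambda_{i,a})_a$ are the Laguerre coefficients of the function $u'\mapsto\mathbb 1\{q_iu'\in I_i\}\,e^{(1-q_i)u'}$. By Bessel's inequality,

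$$\sum_a\lambda_{i,a}^2\le\frac1{q_i}\int_{I_i}e^{(1/q_i-2)u}du\le C\int_{I_i}e^{(1/\rho_i-2)u}du\le C\,|I_i|\,\frac{N_i}{N_{\mathrm{eff}}}.$$

The middle step uses $1/q_i\le(1+4\gamma)/\rho_i$ and $u\le L$. The last step uses $N_ie^{(2-1/\rho_i)u}=\Phi(u)\ge N_{\mathrm{eff}}$ on $I_i$.

We also have $\mathbb E[\|\hat x\|^2\mid x,i]\le CL$ and $\sum_i|I_i|\le L$. The gradient estimate therefore has second moment at most

$$CL\sum_i\frac1{p_i}\Big(\|\mathbf H\|^2\sum_a\lambda_{i,a}^2+\mathbb 1\{i=i^*\}\Big)\le\frac{C\|\mathbf H\|^2L^2T}{N_{\mathrm{eff}}}=:M^2,$$

where we used $\|\mathbf H\|\ge1$, $p_{i^*}\ge1/(2K)$ and $N_{\mathrm{eff}}\le N\le2T$.

*Optimization.* Let $\theta^*$ be a minimizer, and let $\hat G$ be the gradient estimate at the iterate $\theta$. Projection is nonexpansive, so the next iterate $\theta^+$ satisfies

$$\langle\hat G,\theta-\theta^*\rangle\le\frac{\|\theta-\theta^*\|^2-\|\theta^+-\theta^*\|^2}{2\eta}+\frac\eta2\|\hat G\|^2.$$

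Take expectations, sum over the steps and use convexity. The averaged iterate has expected excess loss at most

$$\frac1{\eta T}+\frac{\eta M^2}2+2\sqrt2\,B_0\le\frac{C\|\mathbf H\|L}{\sqrt{N_{\mathrm{eff}}}}.$$

*Aborted runs.* The number of draws of an active group $i$ is binomial with mean at most $N_i/2$. By the Chernoff bound, it exceeds $N_i$ with probability at most $e^{-N_i/6}\le e^{-L}$.

The sum of $d_B$ over the kept blocks has mean $(1-2\gamma)r_i$, and $\sum_Bd_B^2\le D^2/L^5$. By Hoeffding's inequality, it exceeds $(1-\gamma)r_i$ with probability at most $e^{-2\underline\rho^2L^3}$. Otherwise $\mathbf V$ has at most $r_i$ rows.

Since $T\le e^L$, the real run agrees with the idealized run except with probability $Ce^{-L}$. This adds at most $C/N$ to the risk. ∎

### D. Proof of Theorem 3

We verify the hypotheses of Theorems 1 and 2 with $\kappa=L^{-2}$.

Two independent uniform unit vectors in dimension $d$ have inner product above $L^{-36}$ in absolute value with probability at most $2e^{-dL^{-72}/2}$. In both families, any two rows are either orthogonal or form such a pair with $d\ge L^{75}/4$. A union bound shows that incoherence fails with probability at most $e^{-2L}$.

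*Random head.* Write $h_j=g_j/\|g_j\|$, where the $g_j$ are the rows of a standard Gaussian matrix. Except with probability $e^{-cn}$, every $\|g_j\|$ lies in $[\sqrt n/2,2\sqrt n]$ and this matrix has norm at most $3\sqrt m$. Then $\|\mathbf H\|\le6\sqrt{m/n}\le C$, and Theorem 2 applies with singleton blocks.

For the coverage, put $d=r_i+L^{35}$, $l=\lfloor n/L\rfloor$ and $p=d+2l$. Note that $p\le n$. For each set of $p$ rows, let $\mathbf A$ be the $p\times p$ Gaussian matrix formed by their first $p$ entries. By (6) and a union bound, except with probability $Km^nC_0e^{-c_0l^2}\le e^{-n}$, all these matrices satisfy

$$\sum_{j>d}\sigma_j(\mathbf A)^2\ge l\,\sigma_{p-l}(\mathbf A)^2\ge\frac{c\,n^2}{L^3}.$$

Suppose that $p$ rows of $\mathbf H$ were within $\kappa$ of a $d$-dimensional subspace. The corresponding $\mathbf A$ would be within squared Frobenius distance $4np\kappa^2\le4n^2/L^4$ of a matrix of rank at most $d$. By the Eckart–Young theorem, this contradicts the last display. Hence

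$$\operatorname{cov}_\kappa(r_i+L^{35})<p/m\le\min\{1,\ r_i/m+3/L\}.$$

*Block head.* Here $\mathbf H^\top\mathbf H=(m/n)\mathbf I$, so $\|\mathbf H\|\le C$. Partition the classes according to their subspace. Then $D=n$ and $d_B\le n/L^5$, so Theorem 2 applies.

For any subspace $E$, the squared norms of the projections of the rows onto $E$ sum to $(m/n)\dim E$. Each row within $\kappa$ of $E$ contributes at least $1-\kappa^2$. Hence

$$\operatorname{cov}_\kappa(r_i+L^{35})\le\frac{r_i+L^{35}}{n(1-L^{-4})}\le\frac{r_i}n+\frac1L<1.$$

In both cases Theorem 1 applies. The coverage is also below one, as Proposition 1 requires. ∎

### E. Proof of Proposition 1

Put $E=\mathbf W_0^{-\top}E_0$. The coverage hypothesis gives a class $j\ne m$ with $\operatorname{dist}(h_j,E+\mathbb Rh_m)>\kappa$. Choose a unit vector $w$ orthogonal to $E+\mathbb Rh_m$ with $h_j^\top w>\kappa$. With $\beta=2L^8/\kappa$ as before, let

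$$x=\beta\mathbf W_0^{-1}\big(h_m+h_j+\chi w/4\big),\qquad\chi\in\{-1,1\}.$$

Assumption 2 gives $\|x\|\le1$. Every allowed sketch of $x$ takes the same value for both signs of $\chi$.

After division by $\beta$, the logit of class $m$ is $1+h_j^\top h_m$. The logit of class $j$ differs from it by $\chi h_j^\top w/4$, and every other logit is at most $1/4+2L^{-36}$. Since $\beta\kappa/4\ge L^2$, class $j$ leads when $\chi=1$, and class $m$ leads when $\chi=-1$.

Under $P_\pm$, let $\Pr[\chi=1]=(1\pm\vartheta)/2$ with $\vartheta^2=1/(8N_0)$, and let the label be independent and uniform on $\{j,m\}$. Lemma 2 applies with $\eta_0=\vartheta^2$, with $\eta_i=0$ for $i\ge1$, and with $v=\vartheta(h_j-h_m)/2$. Since $\|v\|\ge\vartheta/2$, the risk is at least $c/\sqrt{N_0}$. ∎
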